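\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\newtheorem{propn}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lN}{\mathsf{N}}
\newcommand{\lG}{\mathsf{G}}
\newcommand{\lH}{\mathsf{H}}

\title{Dichotomies for Stable Colorings in \\Directed Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\institute{}

\maketitle

\begin{abstract}
We ask which games, when played along the arcs of a directed graph, make it hard
to decide whether a pure Nash equilibrium exists. Consider first a symmetric
two-player game with a rational payoff matrix whose principal submatrices of
order two and three have affinely independent rows. This includes generic games
and all anti-coordination games. We show that on unweighted digraphs the problem
is trivial if the game has a symmetric pure equilibrium, and is NP-complete
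otherwise. On weighted digraphs we prove a general dichotomy. Fix any game with
finitely many actions, player types and arc labels whose best response regions
are finite unions of closed rational polyhedra. Then either every network has a
pure equilibrium, or the existence problem is NP-complete. Finally, we prove that
it is undecidable which of these two cases holds, even for linear payoffs with
player types and arc labels.
\end{abstract}

\section{Introduction}

Many strategic relationships run in one direction. A small firm chooses its
product with an eye on larger competitors that take no notice of it, and a
transmitter avoids the channels of stations that it does not itself disturb. A
standard model puts the players on the vertices of a directed graph. Each player
picks a color and is paid according to the colors of its out-neighbors. A pure
Nash equilibrium is then called a \emph{stable coloring}.

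Stable colorings need not exist. Kun, Powers and Reyzin~\cite{KPR} studied the
game that pays $1$ for each out-neighbor of a different color, and proved that
with any fixed number $k\ge2$ of colors it is NP-complete to decide whether there
is one. They proposed other payoffs, such as $|i-j|$, and weighted graphs as
directions for further work.

Behind these suggestions is a general question: what property of a game is
responsible for the hardness? Some games are easy for a plain reason. If a color
is a best response to itself, everyone can choose it. One might expect many other
easy games, for which equilibria sometimes exist and an efficient algorithm tells
when. That is what happens in constraint satisfaction, with 2-SAT, Horn formulas
and linear equations.

In this paper we show that on weighted digraphs there are no such games among
those with closed polyhedral best responses, unless P${}={}$NP. A single network
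without an equilibrium already forces NP-completeness. For almost all two-player
games we can read the answer off the payoff matrix, and weights are not needed.
For the full class there is no criterion that an algorithm could check.

\subsection{Previous work}

Pure equilibria of graphical games are NP-hard to detect in
general~\cite{GGS}, and Jiang and Safari~\cite{JS} classify hardness in terms of
the underlying graphs. Here the game is fixed and the graph is the input. In
addition to~\cite{KPR}, NP-completeness is known for directed coordination games
in which players have individual lists of colors~\cite{ASW}. Carosi, Flammini and
Monaco~\cite{CFM} study approximate equilibria of the game in~\cite{KPR}, and
Jain, Stephan and Tang~\cite{JST} study its strict, undirected version.

The closest classifications that we know of concern two actions. Papadimitriou
and Peng~\cite{PP} prove a dichotomy for public goods games on unweighted
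digraphs. Brandt, Fischer and Holzer~\cite{BFH} identify hard and easy classes of
symmetric graphical games, and Kosub~\cite{Kosub} classifies fixed point problems
for Boolean networks.

Our first theorem resembles that of Hell and Ne\v{s}et\v{r}il~\cite{HN} on graph
homomorphisms, with a symmetric equilibrium in the role of a loop. The dichotomy
for constraint satisfaction~\cite{Bulatov,Zhuk} does not apply directly. A
network game has exactly one constraint per player, and that player can always
satisfy it. Also, the criterion in that dichotomy is decidable.

Some games have equilibria on all digraphs for less obvious reasons.
Kreutzer~et~al.~\cite{KOSZW} show that four colors always suffice to give each
vertex at most half of its out-neighbors in its own color, and they conjecture
that three suffice. We use their result, and also a weighting idea from later
work on such \emph{majority colorings}~\cite{GKP,KS}.

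Several other ingredients have precedents. Lemma~\ref{lem:pins} adapts the
technique of passing to a core and adding constants~\cite{BJK}.
Lemma~\ref{lem:fence} is a standard argument about finite ordered
sets~\cite{Rival}. Lemma~\ref{lem:negative} is in the spirit of the rule that a
network without fixed points has a negative circuit~\cite{Richard}. Using an
unstable subgraph to enforce a constraint is the method of~\cite{KPR}, and the
link between hypergraph 2-coloring and directed cycles goes back to
Seymour~\cite{Seymour}.

\subsection{Results}

All of our results concern directed graphs and equilibria that need not be
strict.

\begin{enumerate}

\item \emph{Let a symmetric two-player game have a rational payoff matrix whose
principal submatrices of order two and three have affinely independent rows. If
the game has a symmetric pure equilibrium, then every digraph has a stable
coloring. Otherwise the existence problem is NP-complete on unweighted
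digraphs.}\\ The hard case includes every game in which copying a neighbor is the
strictly worst reply to that neighbor. This contains the directed hardness
theorem of~\cite{KPR} and settles the directed problem for all such payoffs,
$|i-j|$ among them. Some hypothesis on the matrix is necessary.

\item \emph{For every finite game whose best response regions are finite unions
of closed rational polyhedra, either every weighted network has a stable coloring
or the existence problem is NP-complete.}\\ This covers every rational payoff
matrix, several types of players and arcs, private bonuses, and approximate
equilibria. To prove any such problem hard on weighted networks, it is enough to
exhibit one network with no solution.

\item \emph{It is undecidable whether a given linear game, with player types and
arc labels, has a stable coloring on every weighted network.}\\ So, if
P${}\ne{}$NP, no algorithm recognizes the games whose existence problem can be
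solved in polynomial time.

\end{enumerate}

\section{Preliminaries}

Let $K$ be a finite set of colors. We write $e_a\in\R^K$ for the unit vector of a
color $a$, and $\Delta(T)$ for the probability vectors supported on $T\subseteq
K$. For a linear map $\ell$ we abbreviate $\ell(e_a)$ to $\ell(a)$. A
\textbf{digraph} is finite and has no loops or parallel arcs. Opposite arcs are
allowed.

A \textbf{matrix game} is a rational $K\times K$ matrix $A$, with rows $A_a$.
Under a coloring $c$ of a digraph $(V,E)$, vertex $v$ has \textbf{payoff}
\[
   \mu_c(v) := \sum_{(v,w)\in E} A[c(v),c(w)].
\]
The coloring is \textbf{stable} if no vertex gains by switching colors. A color
$a$ is a \textbf{best response} to a vector $x\ge0$ if it maximizes $A_a\cdot x$.
It is a \textbf{symmetric pure equilibrium} if it is a best response to $e_a$.

We call $A$ \textbf{irredundant} if each principal submatrix of order two has
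distinct rows and each of order three has non-collinear rows. This excludes only
a proper algebraic set of matrices. We call $A$ an \textbf{anti-coordination
game} if $|K|\ge2$ and $A[a,a]<A[b,a]$ whenever $b\ne a$. Such a game has no
symmetric pure equilibrium. It is irredundant, because in a principal submatrix
each row is the unique minimizer of some coordinate.\\

\noindent \textbf{Rules and networks}\ \
A \textbf{rule} consists of $K$, a finite set of types, a finite set $\Lambda$ of
labels, and a set $P_{\tau,a}\subseteq\R_{\ge0}^{\Lambda\times K}$ for each type
$\tau$ and color $a$. Each $P_{\tau,a}$ must be a finite union of closed rational
polyhedra, and for each $\tau$ these sets must cover
$\R_{\ge0}^{\Lambda\times K}$.

A \textbf{network} is a finite loopless directed multigraph with a type on each
vertex, and a label and a positive rational weight on each arc. Under a coloring
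$c$, the \textbf{view} of $v$ is the vector whose $(\lambda,a)$ entry is the
total weight of the $\lambda$-arcs from $v$ to vertices of color $a$. The
coloring is \textbf{stable} if the view of each vertex $v$ lies in
$P_{\tau,c(v)}$, where $\tau$ is the type of $v$. For a fixed rule, the existence
of a stable coloring is a problem in NP.

In a \textbf{linear game}, each type has a nonempty set of available colors, each
with a payoff that is a rational linear function of the view. Its best response
regions form a rule. A matrix game is a linear game with one type and one label.
We also get rules by adding rational bonuses to the payoffs, or by accepting any
color within a fixed rational amount of the best payoff.

\begin{propn}\label{propn:linear}
From a rule whose polyhedra are given by homogeneous inequalities, one can
compute a linear game with the same types and labels that has stable colorings
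on exactly the same networks.
\end{propn}

\begin{proof}
List all the inequalities as $h_i(x)\ge0$ for $1\le i\le q$. Type $\tau$ may play
the pair $(a,\sigma)$, with $\sigma\in\{-1,1\}^q$, if some polyhedron of
$P_{\tau,a}$ has $\sigma_i=1$ for all of its inequalities. The payoff is
$\sum_i\sigma_ih_i(x)$, where $x$ is the view computed from first components
only. This is at most $\sum_i|h_i(x)|$.

If $x\in P_{\tau,a}$, then setting $\sigma_i=1$ exactly when $h_i(x)\ge0$ gives
an available pair that attains the bound. So the bound is always attained. A best
response $(a,\sigma)$ therefore has $h_i(x)\ge0$ whenever $\sigma_i=1$, which
gives $x\in P_{\tau,a}$. \hfill $\square$
\end{proof}

We recall the following result with its proof, which works unchanged for weights.

\begin{propn}[\cite{KOSZW}]\label{propn:majority}
Every network has a $4$-coloring in which each vertex sends at most half of its
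weight to vertices of its own color.
\end{propn}

\begin{proof}
Order the vertices. In increasing order, give each vertex a bit that is shared by
at most half of the weight it sends to earlier vertices. Choose a second bit in
the same way for the reverse order. \hfill $\square$
\end{proof}

Applying Proposition~\ref{propn:linear} to this rule gives a matrix game that has
no symmetric pure equilibrium and yet has a stable coloring on every network.
This is why our first result needs a hypothesis on the matrix.

\section{Pinned colors and fixed points}

Both dichotomies use the two lemmas of this section. A \textbf{pin} is an extra
vertex with no outgoing arcs, a prescribed color, and no stability requirement.
An \textbf{$S$-coloring} is one that uses only colors from $S$. In general there
is no way to force a vertex to take a given color. The first lemma shows that we
can nevertheless simulate pins for all the colors that matter.

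\begin{lemma}\label{lem:pins}
For every rule and every $m\ge1$, there are a nonempty set $S\subseteq K$ and a
network $B$, with $m$ designated vertices for each color of $S$, that have the
following property. If $N$ is a network with at most $m$ pins of each color of
$S$ and no other pins, then these statements are equivalent:
\begin{enumerate}
\item[(i)] $N$ has a stable coloring;
\item[(ii)] $N$ has a stable $S$-coloring;
\item[(iii)] the network $B\cup N$, in which the pins are replaced by distinct
designated vertices for their colors, has a stable coloring.
\end{enumerate}
For matrix games the same holds with digraphs in place of networks.
\end{lemma}

\begin{proof}
For a network $B$ and a set $X$ of its vertices, let $R(B,X)$ be the set of
restrictions to $X$ of stable colorings. An \emph{extension} consists of new
vertices whose arcs end at new vertices or in $X$. Adding an extension keeps just
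those $\beta\in R(B,X)$ that can be continued stably to the new vertices.

Call $(B,X)$ \emph{rigid} if $R(B,X)$ is nonempty and every extension keeps all
of it or none of it. Any pair with $R(B,X)\ne\emptyset$ can be made rigid by
adding an extension that keeps a smallest nonempty set. Put
\[
   |\beta| := \sum_{a\in K}\min\{m,|\beta^{-1}(a)|\},\qquad
   S_\beta := \{a : |\beta^{-1}(a)|\ge m\}.
\]
Since $|\beta|\le m|K|$, we can choose a rigid pair for which the minimum of
$|\beta|$ over $R(B,X)$ is as large as possible.

We claim that some $\beta\in R(B,X)$ has this property: whenever $\beta$ can be
continued to an extension, it can be continued using only $S_\beta$. Otherwise
take a counterexample $N_\beta$ for each $\beta$. Add all of them to $B$ and all
their vertices to $X$, obtaining $(B',X')$. By rigidity $B'$ has a stable
coloring. Any such coloring restricts to some $\beta$ on $X$ and uses a color
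outside $S_\beta$ on $N_\beta$. Hence its restriction $\beta'$ to $X'$ has
$|\beta'|>|\beta|$. Making $(B',X')$ rigid contradicts our choice.

Take $\beta$ as in the claim, put $S=S_\beta$, and designate $m$ vertices of
$\beta^{-1}(a)$ for each $a\in S$. An isolated vertex has a stable color, so $S$
is nonempty. The claim gives the equivalence of (i) and (ii), and rigidity gives
that of (i) and (iii). No step of the proof creates weights or parallel arcs.
\hfill $\square$
\end{proof}

For a preorder $\preceq$, we write $a\equiv b$ when $a\preceq b$ and $b\preceq a$.

\begin{lemma}\label{lem:fence}
Let $g_0,\dots,g_r$ be order-preserving maps from a nonempty finite preordered
set to itself, with $g_0$ constant. Suppose that for each $i$, either $g_i\preceq
g_{i+1}$ pointwise or $g_{i+1}\preceq g_i$ pointwise. Then $g_r(a)\equiv a$ for
some $a$.
\end{lemma}

\begin{proof}
The map $g_0$ has a fixed point. If $g_i(a)\equiv a$, then $a$ is comparable with
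$g_{i+1}(a)$. The iterates of $g_{i+1}$ starting at $a$ thus form a monotone
sequence, and two consecutive ones are eventually equivalent. \hfill $\square$
\end{proof}

\section{Stable colorings in matrix games}

In this section we classify irredundant matrix games on unweighted digraphs. The
idea is to use pins to make a vertex nearly indifferent between two colors, so
that it acts as a Boolean gate. The main step is to show that some chain of these
gates computes a negation.

\begin{theorem}\label{thm:matrix}
Let $A$ be an irredundant matrix game. If $A$ has a symmetric pure equilibrium,
then every digraph has a stable coloring. Otherwise it is NP-complete to decide
whether a digraph has a stable coloring, even when out-degrees are bounded by a
constant depending on $A$.
\end{theorem}

\begin{proof}
A symmetric pure equilibrium gives a constant stable coloring, so assume that
there is none.

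Call a nonempty set $S\subseteq K$ \emph{closed} if every nonnegative vector
supported on $S$ has a best response in $S$. The restriction of $A$ to a closed
set is irredundant and has no symmetric pure equilibrium. Moreover, an
$S$-coloring is stable for the restriction exactly when it is stable for $A$.

For each closed $S$ we will find a constant $m_S$ such that it is NP-hard to
decide whether a digraph with $m_S$ pins of each color of $S$ has a stable
$S$-coloring. This is enough. Indeed, each set that is not closed has an integer
vector as a witness. Apply Lemma~\ref{lem:pins} with $m$ larger than all the
$m_S$ and all entries of these witnesses. The resulting set $S$ is closed, since
a single vertex pointing to pins has a stable color in $S$. Then (iii) removes
the pins.

From now on we restrict $A$ to a closed set $S$. Write $\ell_{cd}=A_c-A_d$. An
ordered pair $(c,d)$ of distinct colors is a \emph{wall} if $c$ and $d$ are the
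only best responses to some vector in $\R^S$ with all coordinates positive. For
two walls, write
\[
   (a,b)\to(c,d) \quad\text{if}\quad \ell_{cd}(a)>\ell_{cd}(b).
\]
This relation is preserved when both pairs are reversed.

\begin{lemma}\label{lem:negative}
There are walls $w_0\to w_1\to\dots\to w_p$ such that $w_p$ is the reverse of
$w_0$.
\end{lemma}

\begin{proof}
Choose a positive vector $\eta\in\R^S$ whose coordinates, together with $1$, are
linearly independent over the rationals. Take it so small that, for all $a$,
every best response to $e_a+\eta$ is a best response to $e_a$. Since the rows of
$A$ are distinct, $x+\eta$ has a unique best response $f(x)$ for each rational
$x\in\Delta(S)$. We have $f(e_a)\ne a$. All arguments of $f$ below are rational.

Move along the segment from $x+\eta$ to $x'+\eta$. Three colors $c,d,d'$ never
tie. If they did, then since $\ell_{cd}$ and $\ell_{cd'}$ are linearly
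independent, some nonzero rational combination of them would vanish on $x'-x$ and
hence on $x+\eta$. This contradicts the choice of $\eta$. So the best response
changes finitely many times. Each change is from $d$ to $c$ for a wall $(c,d)$
with $\ell_{cd}(x'-x)>0$, and we say that the segment \emph{crosses} $\{c,d\}$.
Each color that is visited is the value of $f$ at a rational point between $x$
and $x'$.

Let $T$ be a minimal nonempty set with $f(\Delta(T))\subseteq T$. Then
$f(\Delta(T))=T$ and $|T|\ge2$. Let $W$ be the set of unordered walls crossed by
segments with $x,x'\in\Delta(T)$. These are the edges of a connected graph on
$T$. For each $\{c,d\}\in W$, the function $\ell_{cd}$ is not constant on $T$.

Form a directed graph on $W$, loops allowed, with an arc from $\{a,b\}$ to
$\{c,d\}$ when $\ell_{cd}(a)\ne\ell_{cd}(b)$. Let $I$ be a strong component that
no arc enters from outside. Fix an ordering $w_0$ of one member of $I$. Let $I^+$
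consist of the orderings of members of $I$ that can be reached from $w_0$ by zero
or more steps of $\to$. Every member of $I$ has an ordering in $I^+$.

Suppose that some member has both orderings in $I^+$. Follow a walk in $I$ from
that member back to the wall of $w_0$, once from each ordering. This reaches both
$w_0$ and its reverse, proving the lemma. So assume that each member of $I$ has
exactly one ordering in $I^+$. We will contradict the minimality of $T$.

Define a preorder on $T$ by
\[
   b\preceq a \quad\text{if}\quad \ell_{cd}(b)\le\ell_{cd}(a)
   \text{ for all } (c,d)\in I^+.
\]
Not all colors of $T$ are equivalent. The two colors of a wall in $W\setminus I$
are equivalent, by the choice of $I$. If $(a,b)\in I^+$ then $b\preceq a$, for
otherwise $(a,b)\to(d,c)$ for some $(c,d)\in I^+$.

Now let $b\preceq a$, and let $x'$ arise from $x\in\Delta(T)$ by moving mass from
$b$ to $a$. The segment can cross a wall $(c,d)\in I^+$ only from $d$ to $c$.
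Hence $f(x)\preceq f(x')$. Fix $z_0\in T$. For rational $t\in[0,1]$, the maps
\[
   g_t(z) := f\bigl(te_z+(1-t)e_{z_0}\bigr)
\]
are therefore order-preserving, and $g_0$ is constant.

The map $g_t$ changes at finitely many times. We claim that the maps just before
and just after such a time $t$ are pointwise comparable. If not, then some color
$z$ crosses a wall of $I^+$ upward while some $z'$ crosses one downward. Let
$\ell$ and $\ell'$ be the functionals of these walls. Then
\[
   -t = \frac{\ell(e_{z_0}+\eta)}{\ell(e_z-e_{z_0})}
      = \frac{\ell'(e_{z_0}+\eta)}{\ell'(e_{z'}-e_{z_0})},
\]
and the denominators have opposite signs. Comparing the coefficients of $\eta$
shows that $\ell$ is a negative multiple of $\ell'$. Both preserve $\preceq$, so
$\ell$ takes equal values on comparable colors. Every edge of the connected graph
$(T,W)$ joins comparable colors, so $\ell$ is constant on $T$. This is false, and
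the claim follows.

By Lemma~\ref{lem:fence}, some $a\in T$ has $f(e_a)\equiv a$. Let $T'$ be its
equivalence class. Moving mass within $T'$ does not change the class of $f$, so
$f(\Delta(T'))\subseteq T'$. Since $T'\ne T$, this is the desired contradiction.
\hfill $\square$
\end{proof}

We now build gates from these walls. Suppose that $(a,b)\to(c,d)$. Choose a
positive integer vector $y$ whose only best responses are $c$ and $d$. For $0\le
j\le r\le5$, consider a vertex with $r$ input arcs and with arcs to pins, whose
numbers are given by the vector
\[
   My-je_a-(r-j)e_b .
\]
For a large constant $M$ this vector is nonnegative, and only $c$ or $d$ can be
stable, whatever the inputs are. If $h$ inputs have color $a$ and the others have
color $b$, the advantage of $c$ over $d$ is $(h-j)(\ell_{cd}(a)-\ell_{cd}(b))$.
So the vertex takes $c$ if $h>j$, takes $d$ if $h<j$, and may take either if
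$h=j$. We call $j$ its \emph{threshold}.

Take the walls of Lemma~\ref{lem:negative}, and name the colors of $w_0$ so that
$w_0=(1,0)$ and $w_p=(0,1)$. An \emph{$(r,j)$-gate} has $p$ layers of two
vertices each, with layer $i$ built from $w_{i-1}\to w_i$. Both vertices of the
first layer point to $r$ distinct inputs and have threshold $j$. Both vertices of
each later layer point to the two vertices of the layer before and have threshold
$1$. One vertex of the last layer is the output.

In a stable coloring the output is always $0$ or $1$. If the inputs are in
$\{0,1\}$ and sum to $h$, then output $0$ is possible exactly when $h\ge j$, and
output $1$ is possible exactly when $h\le j$.

We reduce from the NP-complete problem of 2-coloring a 3-uniform hypergraph
with no monochromatic edge~\cite{Lovasz}. Each vertex of the hypergraph is
represented by a $(0,0)$-gate, whose output is free. For each edge and each
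$j\in\{1,4\}$, add seven $(5,j)$-gates, indexed modulo $7$. The inputs of gate $i$
are the outputs of gates $i+1$ and $i+3$, and the outputs representing the three
vertices of the edge. Let $s$ be the sum of the last three.

If $s\ge j$, all seven gates can output $0$. If $s\le j-2$, all seven can output
$1$. If $s=j-1$, then gates $i$, $i+1$ and $i+3$ cannot all have the same output.
These triples are the lines of the Fano plane, and every 2-coloring of that plane
has a monochromatic line. So the seven gates can be colored stably exactly when
$s\ne j-1$.

The whole digraph thus has a stable $S$-coloring exactly when the hypergraph has
a 2-coloring with $s\notin\{0,3\}$ on every edge. The out-degrees are bounded,
and all gates can share a bounded set of pins. \hfill $\square$
\end{proof}

\section{Stable colorings in weighted networks}

For a general rule, several colors may be stable on a whole open set of views. No
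perturbation breaks such ties, so we cannot expect gates that are confined to two
colors. Instead we start from an arbitrary network with no stable coloring and
turn it into a test for a linear condition. We then show that either this test
encodes satisfiability, or the instability survives on a smaller set of colors.

\begin{theorem}\label{thm:rule}
For every rule, either every network has a stable coloring, or it is NP-complete
to decide whether a network has one. In the second case this holds even when the
out-degrees are bounded and the weights come from a fixed finite set.
\end{theorem}

\begin{proof}
Suppose that some network has no stable coloring. Apply Lemma~\ref{lem:pins} with
$m=1$. We may then use pins with colors in $S$, and from now on ``coloring''
means $S$-coloring. Applied to a single vertex, the lemma also shows that every
rational view supported on $S$ admits a stable color in $S$.

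A \emph{gadget} is a network with pins, an \emph{output} vertex, and some
\emph{input arcs}. An input arc has a tail, a label and a weight, but no head.
Its tail is not allowed to be the output. To \emph{feed} the gadget vertices
$u_1,\dots,u_r$ in rational proportions $\rho_1,\dots,\rho_r$ summing to $1$, we
replace each input arc of weight $w$ by arcs of weight $w\rho_i$ to $u_i$. We may
also feed only part of the weight and leave the rest as input.

The effect on the gadget depends only on the distribution $\xi\in\Delta(S)$ of
the colors it is fed. Its \emph{response} $F(\xi)$ is the set of colors that the
output takes in colorings where all vertices of the gadget are stable. For each
$a$, the set $\{\xi:a\in F(\xi)\}$ is a finite union of closed rational
polyhedra.

Call the gadget \emph{restless} on a nonempty set $T\subseteq S$ if
\begin{enumerate}
\item[(a)] $\emptyset\ne F(\xi)\subseteq T$ for all $\xi\in\Delta(T)$;
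\item[(b)] $a\notin F(e_a)$ for all $a\in T$;
\item[(c)] $a\notin F(te_a+(1-t)\xi)$ for all $a\in S\setminus T$,
$\xi\in\Delta(T)$ and $t\in[0,1]$.
\end{enumerate}
It is enough to check these conditions at rational points, since a solvable
finite system of strict and weak rational linear inequalities has a rational
solution.

Some gadget is restless on $S$. Take a network with pins that has no stable
coloring and has as few non-pin vertices as possible. Choose one of these, $v$,
as the output, and turn the arcs entering $v$ into input arcs. When the gadget is
fed pins, the vertices other than $v$ have a stable coloring by minimality. Then
$v$, which now has no incoming arcs, can take a stable color too. This gives (a).
A violation of (b) would be a stable coloring of the original network, and (c) is
vacuous.

Fix a smallest set $T$ on which some gadget is restless, and let $F$ be the
response of that gadget. By (a) and (b), $|T|\ge2$. A \emph{test} is a gadget
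whose output we ignore. It \emph{accepts} $\xi$ if it has a stable coloring when
fed $\xi$.

\begin{lemma}\label{lem:test}
There is a rational linear map $L:\R^T\to\R^q$, not constant on $T$, for which
one of the following holds.
\begin{enumerate}
\item[1)] For every rational $\xi^*\in\Delta(T)$, some test accepts
$\xi\in\Delta(T)$ exactly when $L(\xi)=L(\xi^*)$.
\item[2)] We have $q=1$, and for every rational $\xi^*\in\Delta(T)$, some test
accepts $\xi\in\Delta(T)$ exactly when $L(\xi)\ge L(\xi^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta^\circ$ be the relative interior of $\Delta(T)$, and put
\[
   t^* := \sup\{x_a : x\in\Delta^\circ,\ a\in F(x)\}.
\]
Then $t^*>0$ by (a), and $t^*<1$ by (b) and closedness. Choose a rational
$t\in(0,t^*)$ with $t+(1-t)/|T|>t^*$. Feed the gadget its own output in
proportion $t$, which creates no loop. By (c), the resulting test accepts exactly
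the following part of $\Delta(T)$:
\[
   \Omega := \{\xi\in\Delta(T) : a\in F(te_a+(1-t)\xi)\text{ for some }a\in T\}.
\]
This set meets $\Delta^\circ$ because $t<t^*$. It misses the uniform distribution
because $t+(1-t)/|T|>t^*$.

Use finitely many rational hyperplanes to cut $\Delta^\circ$ into relatively open
cells, so that $\Omega\cap\Delta^\circ$ is a union of cells. Suppose first that
$\Omega$ contains no cell of full dimension. Let $\xi_0$ be a rational point of a
cell of largest dimension in $\Omega$. Near $\xi_0$, the set $\Omega$ is a proper
affine subspace $\{L=L(\xi_0)\}$.

Otherwise $\Omega$ contains some cells of full dimension, but not all of them,
since it is closed. Two such cells, one inside $\Omega$ and one outside, share a
facet. Near a rational point $\xi_0$ in the relative interior of that facet,
$\Omega$ is a half-space $\{L\ge L(\xi_0)\}$.

In either case take a small rational $\varepsilon>0$. The vector
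$\xi_0-\varepsilon\xi^*$ is nonnegative and has mass $1-\varepsilon$. Feed the
test pins according to this vector. The remaining test accepts $\xi$ exactly when
$\xi_0+\varepsilon(\xi-\xi^*)\in\Omega$, which is the required condition.
\hfill $\square$
\end{proof}

We treat the two cases of Lemma~\ref{lem:test} separately. In both reductions,
each gadget is fed only pins and outputs of earlier gadgets, so it does not
affect the stability of those gadgets.

\noindent \emph{1)} Equations:
Suppose that $L$ is constant on each set $F(\xi)$ with $\xi\in\Delta(T)$. The
possible values divide $\Delta(T)$ into finitely many disjoint closed sets, so by
connectedness only one value occurs. The colors of $T$ with this value form a
proper subset on which the gadget is restless. This contradicts the choice of
$T$.

Hence some rational $\xi$ gives a set $Y=L(F(\xi))$ with at least two points.
Order $Y$ by a linear functional that is injective on it, and let $y_0,y_1$ be
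its first two points. Three points of $Y$ sum to $2y_0+y_1$ exactly when one of
them is $y_1$ and the other two are $y_0$.

We reduce from positive 1-in-3-SAT, which is NP-complete~\cite{Schaefer}. Each
variable is a copy of the restless gadget, fed pins according to $\xi$. Each
clause is a test for $L=(2y_0+y_1)/3$, fed the outputs of its three variables in
equal proportions. The network has a stable coloring exactly when some assignment
makes exactly one variable true in each clause.

\noindent \emph{2)} Inequalities:
Let the \emph{scores} be the smallest family of functions on $T$ that contains
$L$ and, along with each $\varphi$, contains the functions
\begin{equation}\label{eq:score}
   z\ \mapsto\ \max\{\varphi(y) : y\in F(\rho e_z+(1-\rho)\xi)\}
\end{equation}
for all rational $\rho\in[0,1]$ and rational $\xi\in\Delta(T)$. Scores take their
values in $L(T)$, so there are finitely many of them.

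By induction, each score $\varphi$ is computed by a chain of copies of the
gadget, in the following sense. If the chain is fed a vertex of color $z\in T$,
then it has stable colorings, its last vertex always has a color in $T$, and the
largest possible value of $L$ there is $\varphi(z)$. For $L$ itself the chain is
empty. By feeding three such chains to a test, we can impose the constraint
\begin{equation}\label{eq:constraint}
   \varphi(z_1)+\varphi(z_2)+\varphi(z_3)\ \ge\
   \varphi(a_1)+\varphi(a_2)+\varphi(a_3)
\end{equation}
for any fixed $a_1,a_2,a_3\in T$. Here $z_1,z_2,z_3\in T$ are the colors of three
given vertices, which need not be distinct. In particular we can impose
$\varphi(z)\ge\varphi(a)$ on a single vertex.

Write $a\preceq b$ if $\varphi(a)\le\varphi(b)$ for every score $\varphi$.

\begin{lemma}\label{lem:choice}
For some rational $\xi\in\Delta(T)$, the set $F(\xi)$ has no greatest element
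under $\preceq$.
\end{lemma}

\begin{proof}
Suppose that $F(\xi)$ has a greatest element $f(\xi)$ for every rational
$\xi\in\Delta(T)$. Then the function in (\ref{eq:score}) is $z\mapsto
\varphi(f(\rho e_z+(1-\rho)\xi))$, and it is a score. It follows that if $\xi'$
arises from $\xi$ by moving mass from $a$ to some $b\succeq a$, then
$f(\xi)\preceq f(\xi')$.

Fix $z_0\in T$. The maps $g_t(z)=f(te_z+(1-t)e_{z_0})$ are order-preserving, and
$g_0$ is constant. Divide $[0,1]$ at finitely many rational points so that all
the sets $F(te_z+(1-t)e_{z_0})$ are constant on each open interval. By
closedness, these sets are contained in the corresponding sets at the two
endpoints. So the map at the midpoint of an interval lies pointwise below the
maps at its endpoints. By Lemma~\ref{lem:fence}, some color $a$ has $f(e_a)\equiv
a$.

Among the colors with $a\preceq f(e_a)$, choose one that is maximal. The color
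$f(e_a)$ satisfies the same condition, so $f(e_a)\equiv a$. Let $T'$ be the
equivalence class of $a$. It is a proper subset of $T$, since $L$ is not
constant.

Enlarge the gadget by imposing $\varphi(z)\ge\varphi(a)$ on its output, for every
score $\varphi$. The new response $F'$ satisfies $F'(\xi)\subseteq F(\xi)$ for
all $\xi$, and
\[
   F'(\xi)=\{z\in F(\xi) : z\succeq a\}\qquad\text{for }\xi\in\Delta(T).
\]
We check that the new gadget is restless on $T'$. For rational $\xi\in\Delta(T')$
we have $f(\xi)\equiv f(e_a)\equiv a$, which gives (a). Condition (b) is
inherited, and so is (c) for colors outside $T$. Finally, suppose that $b\in T$
and $b\in F'(te_b+(1-t)\xi)$, with $t$ and $\xi\in\Delta(T')$ rational. Then
$b\succeq a$, and so
\[
   b\ \preceq\ f(te_b+(1-t)\xi)\ \preceq\ f(e_b).
\]
The maximality of $a$ gives $b\in T'$. This proves (c) and contradicts the choice
of $T$. \hfill $\square$
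\end{proof}

Let $Z=F(\xi)$ be as in Lemma~\ref{lem:choice}. Take a minimal family of scores
with no common maximizer on $Z$, and let $\varphi$ and $\psi$ be two of its
members. Let $Z'$ consist of the elements of $Z$ that maximize all its other
members. Then $Z'$ contains a maximizer of $\varphi$ and a maximizer of $\psi$,
but no maximizer of both.

Choose $a\in Z'$ to maximize $\varphi$ and, subject to that, to maximize $\psi$.
Choose $b$ to maximize $\varphi$ among the elements $z\in Z'$ with
$\psi(z)>\psi(a)$. Then $\varphi(b)<\varphi(a)$ and $\psi(b)>\psi(a)$.

We reduce from monotone 3-SAT, the NP-complete case of 3-SAT in which each clause
has only positive or only negative literals~\cite{Gold}. Each variable is a copy
of the restless gadget, fed pins according to $\xi$. Constraints on its output
confine it to $Z'$. For each clause we impose (\ref{eq:constraint}) on the
outputs of its variables, in the form
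\begin{align*}
   \varphi(z_1)+\varphi(z_2)+\varphi(z_3) &\ge \varphi(a)+2\varphi(b)
      &&\text{for a positive clause,}\\
   \psi(z_1)+\psi(z_2)+\psi(z_3) &\ge \psi(b)+2\psi(a)
      &&\text{for a negative clause.}
\end{align*}
A satisfying assignment gives a stable coloring, with $a$ for true and $b$ for
false.

Conversely, in a stable coloring call a variable false if its color $z$ has
$\psi(z)>\psi(a)$, and true otherwise. False variables have
$\varphi(z)\le\varphi(b)$, so every positive clause has a true variable. True
variables have $\psi(z)\le\psi(a)$, so every negative clause has a false one.

Both reductions use only copies of finitely many fixed gadgets, together with the
network $B$ of Lemma~\ref{lem:pins}. This gives the bounds on out-degrees and
weights. \hfill $\square$
\end{proof}

For linear games we can clear denominators, so bounded integer weights suffice.

\section{Undecidability of the dividing line}

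Theorem~\ref{thm:rule} does not say which rules always have stable colorings. We
now show that this cannot be decided. We design a rule in which a cycle can have
a parity obstruction, unless one of its players exhibits an error in a solution
to a word problem written along that cycle. The difficulty is to make sure that
errors can be exhibited on all cycles at once, however the weights are divided.

\begin{theorem}\label{thm:undecidable}
It is undecidable whether a given linear game has a stable coloring on every
network.
\end{theorem}

\begin{proof}
An instance of Post's correspondence problem is a finite list of pairs
$(g_i,h_i)$ of nonempty words. A solution is a nonempty sequence of indices for
which the words $g_i$ and the words $h_i$ have the same concatenation. It is
undecidable whether a solution exists~\cite{Post}. We construct a rule that has a
stable coloring on every network exactly when there is no solution. Its
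inequalities are homogeneous, so Proposition~\ref{propn:linear} then applies.

The labels are $\lN$, $\lG$ and $\lH$. A type consists of a \emph{letter}, which
is from the alphabet or is a new symbol $\#$, and an \emph{index}, which may be
blank. A vertex with letter $\#$ is a \emph{start}.

A color consists of a \emph{mark} in $\{1,\dots,4\}$, a \emph{shade} in
$\{1,\dots,30\}$, a \emph{bit}, and a \emph{table}. The table has an entry for
each word over the labels of length at most $1+\max_i\{|g_i|,|h_i|\}$. An entry
is a type together with a mark, and it is meant to describe the vertex reached by
following that word. The table of $v$ \emph{shows an error} in the following
cases.
\begin{enumerate}
\item[(E1)] The vertex $v$ is a start, and either its index is blank or the marks
in entries $\lN$, $\lG$, $\lH$ are not all equal.
\item[(E2)] The vertex $v$ has index $i$, and either the letters in entries
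$\lG,\lG\lN,\dots,\lG\lN^{|g_i|-1}$ do not spell $g_i$, or the marks in entries
$\lN\lG$ and $\lG\lN^{|g_i|}$ differ. The same applies with $\lH$ and $h_i$.
\item[(E3)] The index of $v$ is not blank, the index in entry $\lN$ is blank, and
the marks in entries $\lN\lG$ and $\lN\lH$ differ.
\end{enumerate}

Say that a set of vertices is \emph{$\lambda$-dominant} for $v$ if it receives
more than $0.99$ times the total weight of the $\lambda$-arcs of $v$. The vertex
$v$ is \emph{excused} if its table shows an error or if no shade is
$\lN$-dominant for it. It is stable when all of the following hold.
\begin{enumerate}
\item[(S1)] Its entry for the empty word is its own type and mark.
\item[(S2)] If the vertices with some given value in entry $\alpha$ are
$\lambda$-dominant for $v$, then $v$ has this value in entry $\lambda\alpha$.
\item[(S3)] If $v$ is not excused and the vertices with bit $b$ are
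$\lN$-dominant for it, then its bit is $1-b$ if it is a start, and $b$ otherwise.
\end{enumerate}
For a fixed type and color, these conditions define a finite union of closed
rational cones. They can be met for every view, so they form a rule.

\noindent \emph{1)} There is a solution:
Let it be $i_0,\dots,i_{t-1}$, with a common word of length $n-1\ge t$. Take a
cycle $v_0,\dots,v_{n-1}$ of $\lN$-arcs, with subscripts read modulo $n$. Its
letters are $\#$ followed by the common word. Vertex $v_j$ has index $i_j$ for
$j<t$, and the remaining indices are blank. For $0\le j\le t$ put
\begin{equation}\label{eq:positions}
   p_j := 1+|g_{i_0}\cdots g_{i_{j-1}}|,\qquad
   q_j := 1+|h_{i_0}\cdots h_{i_{j-1}}|,
\end{equation}
and give $v_j$ a $\lG$-arc to $v_{p_j}$ and an $\lH$-arc to $v_{q_j}$. None of
these arcs is a loop. All weights are $1$.

In a stable coloring, (S1) and (S2) force every entry used in (E1)--(E3) to be
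truthful. So no vertex is excused, whatever the marks and shades are. By (S3) the
bit then changes exactly once around the cycle, which is impossible.

\noindent \emph{2)} There is no solution:
Consider any network. Call $w$ the \emph{$\lambda$-target} of $v$ if $w$ receives
more than $0.9$ times the total $\lambda$-weight of $v$. The $\lN$-targets define
a partial function, whose cycles are vertex-disjoint. We call them \emph{target
cycles}. We choose first the marks and tables, then the shades, and last the
bits.

\medskip
\noindent \emph{Marks and tables.}
On each target cycle that contains a start, number the vertices
$v_0,\dots,v_{n-1}$ beginning at a start. Read the indices $i_0,i_1,\dots$ up to
the first blank, define $p_j$ and $q_j$ by (\ref{eq:positions}), and make the
following checks in order.
\begin{itemize}
\item The index of $v_0$ is not blank, and $v_1$ is both its $\lG$-target and its
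$\lH$-target.
\item For each $j$ before the first blank, the letters from position $p_j$ onward
begin with $g_{i_j}$, and the $\lG$-target of $v_{j+1}$ is $v_{p_{j+1}}$. The
same holds with $\lH$, $h_{i_j}$ and $q_j$.
\item At the first blank position $t$, we have $v_{p_t}=v_{q_t}$.
\end{itemize}
No word contains $\#$, so $j<p_j,q_j\le n$ as long as the checks succeed. Hence
the process stops. If every check succeeded, we would have $p_t=q_t$ and a
solution. So there is a first check that fails.

Whenever a vertex has a $\lambda$-target, we will fill its entries
$\lambda\alpha$ by copying from that target, as (S2) allows. If the first failure
concerns a letter or an index, then some table on the cycle shows an error, for
any choice of marks.

Any other first failure gives vertices $u,y$ on the cycle and a label
$\lambda\in\{\lG,\lH\}$ with two properties. First, $y$ is not the
$\lambda$-target of $u$. Second, the table of $u$ or of its predecessor shows an
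error as soon as the mark in entry $\lambda$ of $u$ differs from the mark of $y$.
For a failed check of a target, $y$ is the expected target. For the last check,
take $u=v_t$, $\lambda=\lH$ and $y=v_{p_t}$.

Form an auxiliary network on the same vertices. For each such triple, give $y$
copies of those $\lambda$-arcs of $u$ that do not end at $y$. Different cycles
have different vertices $y$. Choose the marks by applying
Proposition~\ref{propn:majority} to this network.

If $u$ has a $\lambda$-target, then that target receives more than half of the
auxiliary weight of $y$, so its mark differs from that of $y$. If $u$ has none,
then the mark of $y$ receives at most $0.9+0.1/2=0.95$ of the $\lambda$-weight of
$u$. So (S2) lets us put a different mark in entry $\lambda$ of $u$, and we do
so. All other entries are filled in accordance with (S1) and (S2), in order of
increasing word length, copying from targets where they exist. Every target cycle
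with a start now has an excused vertex.

\medskip
\noindent \emph{Shades.}
Call a vertex \emph{split} if it has $\lN$-arcs but no $\lN$-target. For a split
vertex $v$, let $P_{vw}$ be the fraction of its $\lN$-weight that goes to $w$, so
that $P_{vw}\le0.9$. Let $r(w)$ be the first split vertex on the path of
$\lN$-targets starting at $w$, if there is one. Define a substochastic matrix and
a positive row vector, both indexed by the split vertices, by
\[
   Q_{vu} := \sum_{w:\,r(w)=u}P_{vw},\qquad
   \pi := \sum_{j\ge0}2^{-j}\,\mathbf{1}Q^j .
\]
Then $\pi Q\le2\pi$.

Given shades, let $m_{vw}$ be the sum of $P_{vw'}$ over the vertices $w'\ne w$
that have the shade of $w$. Choose the shades to minimize
$\sum_{v,w}\pi_vP_{vw}m_{vw}$. Comparing the shade of $w$ with a uniformly random
shade gives
\begin{equation}\label{eq:shade}
   \sum_v\pi_vP_{vw}m_{vw}\ \le\ \frac1{30}\sum_v\pi_vP_{vw}
   \qquad\text{for every }w.
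\end{equation}

We claim that every nonempty set $C$ of split vertices that are not excused has a
member $v$ with $\sum_{u\in C}Q_{vu}<0.98$. Suppose not. Each $v\in C$ has a
dominant shade, and it sends at least $0.97$ of its $\lN$-weight to vertices $w$
of this shade with $r(w)\in C$. For these vertices $m_{vw}\ge0.99-0.9$. Summing
(\ref{eq:shade}) over all $w$ with $r(w)\in C$ gives
\[
   0.97\cdot0.09\sum_{v\in C}\pi_v\ \le\ \frac1{30}\sum_{u\in C}(\pi Q)_u
   \ \le\ \frac2{30}\sum_{u\in C}\pi_u,
\]
which is false.

\medskip
\noindent \emph{Bits.}
A vertex with an $\lN$-target satisfies (S3) if it copies the bit of that target,
flipping the bit if it is itself a start. On a target cycle without a start, use
a constant bit. On any other target cycle, work backward from an excused vertex.
Give arbitrary bits to the excused split vertices, and to the vertices without
$\lN$-arcs, which are also excused. Now and after each later step, propagate the
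bits backward along targets.

Let $C$ be the set of split vertices that still have no bit. The vertices without
a bit are exactly those with $r(w)\in C$. If $C$ is nonempty, then by the claim
some $v\in C$ sends more than $0.02$ of its $\lN$-weight to vertices that have
bits. One value $b$ receives more than $0.01$, so $1-b$ can never be dominant for
$v$. Give $v$ the bit that (S3) prescribes for $b$. Repeating this step completes
a stable coloring. \hfill $\square$
\end{proof}

\section{Discussion and open problems}

We have shown that, for closed polyhedral rules on weighted digraphs, the
existence of a pure equilibrium is either guaranteed or NP-complete. The
criterion is explicit for irredundant matrix games and undecidable in general.

Closedness cannot be dropped from Theorem~\ref{thm:rule}, unless P${}={}$NP.
With two colors, call a vertex stable if it is a sink or has some out-neighbor of
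the other color. A stable coloring exists exactly when every terminal strong
component with an arc contains an even directed cycle (compare~\cite{BFH}), and
this can be tested in polynomial time~\cite{RST}. The weights are needed too.
Take the two-color game of~\cite{KPR}, but allow both colors whenever the total
outgoing weight is at least $3/2$. On unweighted digraphs the only obstruction is
an odd cycle of vertices of out-degree one.

Several questions are left open. We do not know whether the dichotomy holds on
unweighted digraphs for matrices that are not irredundant. The proof of
Theorem~\ref{thm:undecidable} uses types and labels, and the question may be
decidable for a single matrix. A decision procedure would in principle settle the
weighted form of the three-color conjecture of~\cite{KOSZW}. One can also ask how
hard it is to find a stable coloring when one is guaranteed to exist. Finally, our
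gadgets observe one another without being observed in return, so a classification
for undirected graphs, with strict or non-strict equilibria, will need different
constructions.

\end{document}
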